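\documentclass{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}

\title{Curvature and heavy tails in homogenized stochastic gradient descent:\\
a comparison theorem and its failure below index two}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The known bounds on the tail-index of homogenized stochastic gradient descent
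suggest that a flatter loss produces lighter tails. We study how far this holds
for the tail-index itself. For every even integer $p$, we show that the Hessian
spectra with tail-index above $p$ form a convex set which is closed downwards
under weak majorization. Without regularization, this set is a ball of a
symmetric norm. Below index two the principle fails completely: we construct a
least squares problem with tail-index above $2-\varepsilon$ in which decreasing
a single eigenvalue of the Hessian, by a fraction of at most $\varepsilon$,
makes the process diverge exponentially fast with probability one.
\end{abstract}

\section{Introduction}
Stochastic gradient descent (SGD) with constant learning rate can have
heavy-tailed iterates even for linear regression with Gaussian data.
\citet{GSZ} connected this effect to the geometry of the loss: for isotropic
inputs, and as long as the tail-index exceeds one, higher curvature gives
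heavier tails. \citet{DM} extended this monotonicity to more general rotation
invariant models. In both works, curvature is a scalar that multiplies the whole
Hessian. \citet{JKR} were able to treat arbitrary data by passing to homogenized
stochastic gradient descent (hSGD), the diffusion model of \citet{PPAP} and
\citet{Mori}. They enclosed its tail-index between two explicit functions of the
singular values of the data matrix, and observed that these bounds decrease with
the leading singular value. Monotonicity of bounds, however, does not order the
tail-indices of two problems, and the distance between the two bounds can be of
the order of the dimension.

Because the tail-index of hSGD depends on the data only through the spectrum of
the Hessian, this model allows a precise question. If one spectrum is flatter
than another, are its tails lighter? We show that the answer changes at
tail-index two. For the unregularized loss, this is exactly where the lower
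bound of \citet{JKR} ceases to apply.

\subsection{Our contribution}
\begin{itemize}
\item We prove a comparison theorem between two data sets
(Theorem~\ref{thm:comparison}). If one spectrum is weakly majorized by another,
then its tail-index exceeds every positive even integer that the other
tail-index exceeds. The dimensions may differ, and the learning rate and the
regularization are arbitrary.
\item Without regularization, the reciprocal of the critical learning rate for
an even moment is a symmetric norm of the spectrum (Corollary~\ref{cor:norm}).
At these levels, the two bounds of \citet{JKR} follow from the monotonicity of
this norm and from its triangle inequality.
\item We show by example that no comparison theorem exists below index two, even
for spectra that are ordered entry by entry (Theorem~\ref{thm:example}). As a
single eigenvalue decreases, hSGD passes from tail-index above $2-\varepsilon$
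to almost sure exponential divergence, and then back to tail-index above
$2-\varepsilon$.
\end{itemize}

\section{Background}
\subsection{Empirical risk minimization}
We consider ridge regression with data matrix $A\in\R^{n\times d}$, labels
$b\in\R^n$ and regularization $\delta\ge0$, that is, minimization of
\[
 \mathcal R(x)=\frac1{2n}|Ax-b|^2+\frac\delta2|x|^2 .
\]
As in \citet{JKR}, we make the following assumption.
\begin{assumption}
The matrix $A$ has rank $d$, and $Ax=b$ has no solution.
\end{assumption}
The \emph{spectrum} of the problem is the vector $h\in(0,\infty)^d$ of
eigenvalues of $H=A^\top A/n$. Thus $h_i=\lambda_i^2/n$, where the $\lambda_i$
are the singular values of $A$. Every positive vector occurs: take $n=d+1$,
append a zero row to $\operatorname{diag}(\sqrt{nh_i})$, and let $b$ be the last
unit vector. We write $h_1$ for the largest entry of $h$, and $\one_k$ for a
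vector of $k$ ones.

\subsection{Homogenized Stochastic Gradient Descent}
For learning rate $\gamma$ and batch size $B$, hSGD is the solution of
\begin{equation}\tag{hSGD}\label{hsgd}
 dX_t=-\gamma\nabla\mathcal R(X_t)\,dt
 +\gamma\sqrt{\frac{|AX_t-b|^2}{n^2B}A^\top A}\;dW_t ,
\end{equation}
started from an arbitrary deterministic point. Put
\[
 \kappa=\frac\gamma B,\qquad q(x)=\sum_ih_ix_i^2,\qquad
 \Delta_h=\sum_ih_i\partial_i^2 .
\]
We center at the least squares solution $x^*$, diagonalize $H$, and replace $t$
by $t/\gamma$. This turns \eqref{hsgd} into
\begin{equation}\label{eq:Y}
 dY^i_t=-\big[(h_i+\delta)Y^i_t+\alpha_i\big]dt
 +\sqrt{\kappa h_i\,(q(Y_t)+\beta)}\;dW^i_t ,
\end{equation}
with a constant vector $\alpha$ and $\beta=|Ax^*-b|^2/n>0$.

\subsection{Heavy-Tailed Distributions}
\begin{definition}
The \emph{asymptotic tail-index} of \eqref{hsgd} is
$\eta=\sup\{p\ge0:\limsup_{t\to\infty}\E|X_t|^p<\infty\}$.
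\end{definition}
In our notation, the bounds $\eta_*\le\eta\le\eta^*$ of \citet{JKR} are
\begin{equation}\label{eq:JKR}
 \eta^*=1+\frac{2(h_1+\delta)}{\kappa h_1^2},\qquad
 \eta_*=\eta^*-\sum_{i\ge2}\frac{h_i}{h_1}.
\end{equation}
The lower bound requires $\gamma<\overline\gamma:=2B(h_1+\delta)/(h_1\tr H)$,
which is the same as $\eta_*>2$.

\subsection{Moment Lyapunov Exponents}\label{sec:mle}
For $\delta=0$, the behavior of \eqref{eq:Y} far from the origin is governed by
\[
 \cL=-\sum_ih_ix_i\partial_i+\frac\kappa2\,q\,\Delta_h .
\]
This is the generator of the linear equation
\begin{equation}\label{eq:xi}
 d\xi_t=-H\xi_t\,dt+\sqrt\kappa\,H^{1/2}\,d\mathbf W_t\,H^{1/2}\xi_t ,
\end{equation}
where $H$ is now diagonal and $\mathbf W$ is a $d\times d$ matrix of independent
Brownian motions. With $\Gamma(u)=\kappa q\sum_ih_i(\partial_iu)^2$ we have
\begin{equation}\label{eq:chain}
 \cL u^t=tu^{t-1}\Big[\cL u+\frac{t-1}{2}\,\frac{\Gamma(u)}{u}\Big].
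\end{equation}
Moreover, $\cL(uv)=u\cL v+v\cL u$ if $u$ and $v$ depend on disjoint sets of
coordinates.

Let $p\ge0$ and $d\ge2$. On functions that are positively homogeneous of degree
$p$, the operator $\cL$ acts as an elliptic operator with smooth coefficients on
the unit sphere. We use the following classical facts about its principal
eigenvalue $\Lambda_h(p)$, the \emph{moment Lyapunov exponent} (cf.\
\citet{AOP,Khas}). There are a $p$-homogeneous function $f_p$, smooth and
positive away from the origin, and a probability measure $\nu_p$ on the sphere
with smooth positive density, such that
\begin{gather}
 \cL f_p=\Lambda_h(p)f_p,\qquad
 f_p(x)=\lim_{t\to\infty}e^{-t\Lambda_h(p)}\,\E_x|\xi_t|^p,\label{eq:right}\\
 \nu_p(\cL\phi)=\Lambda_h(p)\,\nu_p(\phi)
 \quad\text{for all smooth $p$-homogeneous $\phi$.}\label{eq:left}
\end{gather}
For $d=1$ these identities hold with $f_p=|x|^p$ and $\nu_p$ uniform on
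$\{\pm1\}$. Since $\nu_p$ has a bounded density, \eqref{eq:left} extends by
approximation to $p$-homogeneous functions in the Sobolev space
$W^{2,1}_{\rm loc}(\R^d\setminus\{0\})$. We call such functions
\emph{admissible}. The almost sure Lyapunov exponent is
$\chi_h=\nu_0(\cL\log|x|)$.

The next lemma links these quantities to hSGD. Its proof, which uses standard
arguments, is in Supplement~\ref{sm:basic}.

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item[(a)] $\Lambda_h(p)$ is continuous in $(h,p)$, and $\Lambda_h(p)/p$ is
strictly increasing in $p>0$.
\item[(b)] For $p>0$ we have $\eta>p$ if and only if $\Lambda_h(p)<p\delta$.
\item[(c)] If $d\ge2$ and $\chi_h>\delta$, then
$t^{-1}\log|Y_t|\to\chi_h-\delta$ almost surely, and $\eta=0$.
\item[(d)] For $p\ge1$, the function $f_p$ is convex and $x_i\partial_if_p\ge0$
for all $i$.
\end{enumerate}
\end{lemma}
In particular, for fixed $\kappa$ and $\delta$ the tail-index is a function
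$\eta(h)$ of the spectrum.

\subsection{Majorization}
For nonnegative vectors, $h\prec_wh'$ means that for every $k$ the sum of the
$k$ largest entries of $h$ is at most the corresponding sum for $h'$. The
shorter vector is padded with zeros. Equivalently, $h\le u$ entry by entry for
some convex combination $u$ of permutations of $h'$ (cf.\ \citet{MOA}). One
moves down in this order by decreasing eigenvalues, deleting them, or averaging
them.

\section{Theoretical results}
\subsection{Comparison between spectra}

\begin{theorem}\label{thm:comparison}
Fix $\gamma$, $B$, $\delta\ge0$ and an even integer $p\ge2$. The set
$\{h\in(0,\infty)^d:\eta(h)>p\}$ is convex. For spectra $h\prec_wh'$, possibly of
different dimensions,
\begin{equation}\label{eq:comparison}
 \eta(h')>p\quad\Longrightarrow\quad\eta(h)>p .
\end{equation}
In particular, if $h\prec_wh'$ and $\eta(h')>2$, then
$\eta(h)>\max\{2,\eta(h')-2\}$.
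\end{theorem}

A direct comparison of coefficients is not available here, because decreasing
$h_i$ weakens the restoring drift as well as the noise. We use instead that hSGD
is a polynomial process (cf.\ \citet{CKT}), and that $\cL$ is symmetric for the
Fischer--Fock inner product on polynomials (cf.\ \citet{Bargmann}). In this
inner product distinct monomials are orthogonal, and
\[
 \|x_1^{j_1}\cdots x_d^{j_d}\|^2=j_1!\cdots j_d!\,.
\]
Multiplication by $x_i$ is adjoint to $\partial_i$, so multiplication by $q$ is
adjoint to $\Delta_h$. The inner product does not depend on $h$, which makes it
possible to compare different spectra.

\begin{lemma}\label{lem:criterion}
Let $p\ge2$ be even. Then $\eta(h)>p$ if and only if
\begin{equation}\label{eq:criterion}
 \frac\kappa2\|\Delta_h\psi\|^2<\sum_i(h_i+\delta)\|\partial_i\psi\|^2
\end{equation}
for every nonconstant real polynomial $\psi$ of degree at most $p$.
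\end{lemma}

\begin{proof}
The space $\cP_j$ of homogeneous polynomials of degree $j$ is invariant under
$\cL$. On this space $\cL$ is symmetric, and
\[
 \langle\psi,\cL\psi\rangle=\frac\kappa2\|\Delta_h\psi\|^2
 -\sum_ih_i\|\partial_i\psi\|^2,\qquad
 \sum_i\|\partial_i\psi\|^2=j\|\psi\|^2 .
\]
Let $\ell_j$ be the largest eigenvalue of $\cL$ on $\cP_j$. Different degrees
are orthogonal, so \eqref{eq:criterion} says that $\ell_j<j\delta$ for
$1\le j\le p$.

If $\psi\in\cP_j$ is an eigenvector for $\ell_j$, then
$e^{t\ell_j}|\psi(x)|=|\E_x\psi(\xi_t)|\le C\,\E_x|\xi_t|^j$. Hence
$\ell_j\le\Lambda_h(j)$ by \eqref{eq:right}. Since $p$ is even, $|x|^p$ belongs
to $\cP_p$, so $\nu_p$ is a nonzero functional on $\cP_p$. By \eqref{eq:left},
$\Lambda_h(p)$ is then an eigenvalue on $\cP_p$, and therefore
$\ell_p=\Lambda_h(p)$. Lemma~\ref{lem:basic}(a) now gives
$\max_{1\le j\le p}\ell_j/j=\Lambda_h(p)/p$, and the claim follows from
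Lemma~\ref{lem:basic}(b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:comparison}]
For fixed $\psi$, the left side of \eqref{eq:criterion} is convex in $h$ and the
right side is affine. This proves convexity.

Suppose that $\eta(h')>p$. By compactness, $h'$ still satisfies
\eqref{eq:criterion} when $\kappa$ is replaced by some $\kappa'>\kappa$. For
$D\ge1$, let $\cK_D$ be the set of $u\in[0,\infty)^D$ such that
\begin{equation}\label{eq:K}
 \frac{\kappa'}2\|\Delta_u\psi\|^2\le\sum_{i=1}^D(u_i+\delta)\|\partial_i\psi\|^2
\end{equation}
for all polynomials $\psi$ in $D$ variables of degree at most $p$. This set is
convex and invariant under permutations. It has two further properties.

First, deleting the last entry maps $\cK_D$ into $\cK_{D-1}$. To see this, apply
\eqref{eq:K} to polynomials that do not involve $x_D$.

Second, $u\in\cK_{D-1}$ implies $(u,0)\in\cK_D$. Indeed, write
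$\psi=\sum_jx_D^j\psi_j(x_1,\dots,x_{D-1})$. Then
\[
 \|\Delta_{(u,0)}\psi\|^2=\sum_jj!\,\|\Delta_u\psi_j\|^2,\qquad
 \|\partial_i\psi\|^2=\sum_jj!\,\|\partial_i\psi_j\|^2\quad(i<D),
\]
and it suffices to add the inequalities for the $\psi_j$.

Thus any entry of a vector in $\cK_D$ may be replaced by zero. By convexity, it
may be replaced by any smaller nonnegative number. Hence the sets $\cK_D$ are
closed downwards under $\prec_w$, and $h$ satisfies \eqref{eq:K} in its own
dimension. As $h$ has positive entries, the right side of \eqref{eq:K} is
positive for nonconstant $\psi$. Since $\kappa<\kappa'$, we obtain
\eqref{eq:criterion} for $h$, which proves \eqref{eq:comparison}. For the last
assertion, take the largest even $p<\eta(h')$.
\end{proof}

\subsection{Upper and lower bounds for the asymptotic tail-index}
For $h\in[0,\infty)^d$ and even $p\ge2$, let $N_p(h)$ be the smallest $N\ge0$
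such that
\[
 \|\Delta_h\psi\|^2\le N\sum_ih_i\|\partial_i\psi\|^2
 \quad\text{for all polynomials $\psi$ of degree at most $p$.}
\]

\begin{corollary}\label{cor:norm}
The map $x\mapsto N_p(|x_1|,\dots,|x_d|)$ is a permutation invariant norm. For
$\delta=0$,
\begin{equation}\label{eq:ball}
 \eta(h)>p\quad\Longleftrightarrow\quad\gamma<2B/N_p(h).
\end{equation}
If $h_1\ge\dots\ge h_d$, then
\begin{equation}\label{eq:kyfan}
 \max_{1\le k\le d}\Big(1+\frac{p-2}k\Big)\sum_{i\le k}h_i
 \;\le\;N_p(h)\;\le\;\tr H+(p-2)h_1 .
\end{equation}
\end{corollary}

\begin{proof}
The equivalence \eqref{eq:ball} restates Lemma~\ref{lem:criterion}. The function
$N_p$ is the gauge of the set $\cK_d$ for $\kappa'=2$ and $\delta=0$. It is
therefore homogeneous, subadditive, monotone under $\prec_w$, and unchanged by
appending zeros. A direct calculation gives, for every real $p$,
\begin{equation}\label{eq:radial}
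 \cL|x|^p=p|x|^{p-2}q(x)
 \Big[-1+\frac\kappa2\Big(\tr H+(p-2)\frac{q(x)}{|x|^2}\Big)\Big].
\end{equation}
For $h=\one_k$ this yields $\Lambda_h(p)=p[-1+\frac\kappa2(k+p-2)]$, so
$N_p(\one_k)=k+p-2$. The lower bound in \eqref{eq:kyfan} follows from
$(\frac1k\sum_{i\le k}h_i)\one_k\prec_wh$. The upper bound is subadditivity
applied to $h=\sum_k(h_k-h_{k+1})(\one_k,0,\dots,0)$, with $h_{d+1}=0$. These
bounds show that $N_p$ is finite and vanishes only at zero. Together with
monotonicity and subadditivity, this gives the norm property.
\end{proof}

The term $k=1$ in \eqref{eq:kyfan} says that $\eta>p$ implies $\eta^*>p$. The
right side says that $\eta_*>p$ implies $\eta>p$. The terms with $k>1$ can be
much stronger than the first. For instance, $k=d$ shows that $\eta\le4$ whenever
$\gamma\ge\frac d{d+2}\overline\gamma$. In contrast, for $\gamma<\overline\gamma$
the bound $\eta^*$ exceeds $1+\tr H/h_1$, which is of order $d$ for well
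conditioned data.

\subsection{Failure of the comparison below index two}

\begin{theorem}\label{thm:example}
For every $\varepsilon\in(0,1)$ there are $\kappa>0$, a positive vector $u$, and
numbers $0<a_1<a_2<a_3$ with $a_2\ge(1-\varepsilon)a_3$, such that the following
holds when $\gamma/B=\kappa$ and $\delta$ is zero or sufficiently small.
\begin{enumerate}
\item[(i)] The spectra $(u,a_1)$ and $(u,a_3)$ have tail-index
$\eta>2-\varepsilon$.
\item[(ii)] For the spectrum $(u,a_2)$, the quantity $t^{-1}\log|X_t|$ converges
almost surely to a positive constant. In particular, $\eta=0$ and there is no
stationary distribution.
\item[(iii)] All three problems satisfy $\gamma\le(1+\varepsilon)\overline\gamma$.
\end{enumerate}
\end{theorem}

Hence both assertions of Theorem~\ref{thm:comparison}, convexity and
monotonicity, fail at every level $p\in(0,2)$. A tail-index above two is
inherited by all flatter problems, whereas a tail-index above $2-\varepsilon$
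does not even ensure that they are recurrent.

The construction has two steps, whose proofs are given in
Supplements~\ref{sm:one} and~\ref{sm:many}. The first produces a small reversal
for a rank-one perturbation of the identity.

\begin{lemma}\label{lem:one}
Let $1<p<2$ and $0<\rho<1-p/2$. For an integer $m$, let $\kappa=\kappa_m$ be the
positive solution of
\begin{equation}\label{eq:kappa}
 \kappa(m+p-2)=2-4\kappa^2 .
\end{equation}
Then $\Lambda_{\one_m}(p)<0$, and for all large $m$,
\[
 \Lambda_{(\one_m,\,\kappa)}(p)<0<\Lambda_{(\one_m,\,\rho\kappa)}(p).
\]
\end{lemma}

The second step appends a block of very flat directions with negligible trace.
Its size can be tuned so that it causes divergence when the original tail-index
is below a chosen level in $(1,2)$, and preserves stability when the tail-index
is above that level.

\begin{lemma}\label{lem:many}
Fix $\kappa>0$, $1<p<2$ and a spectrum $h$ of dimension $d\ge3$. Put
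$\tilde h=(h,\tau\one_k)$ and $\sigma=k\tau^2$, where $\tau\to0$ and
$k=k(\tau)\ge1$ satisfies $k\tau\to0$.
\begin{enumerate}
\item[(a)] If $\Lambda_h(p)<0$ and $\sigma^{p/2}/\tau\to0$, then
$\Lambda_{\tilde h}(p)<0$ for small $\tau$.
\item[(b)] If $\Lambda_h(p)>0$, $k\ge8$ and $\sigma^{p/2}/\tau\to\infty$, then
$\chi_{\tilde h}>0$ for small $\tau$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:example}]
Fix $p\in(2-\varepsilon,2)$ and $\rho\in(0,1-p/2)$. Since $\kappa_m\to0$ and
$m\kappa_m\to2$, we can choose $m\ge3$ so that Lemma~\ref{lem:one} applies and
$\kappa(m+\kappa)<2+\varepsilon$. Write $\Lambda_a$ for $\Lambda_{(\one_m,a)}$.

Lemma~\ref{lem:many}(a), with $h=\one_m$ and $k=1$, provides
$a_1\in(0,\rho\kappa)$ with $\Lambda_{a_1}(p)<0$. Let $a_3$ be the smallest zero
of $a\mapsto\Lambda_a(p)$ in $(\rho\kappa,\kappa)$, which exists by
Lemma~\ref{lem:one} and continuity. Choose $a_2\in(\rho\kappa,a_3)$ with
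$a_2\ge(1-\varepsilon)a_3$. Then $\Lambda_{a_2}(p)>0$. By
Lemma~\ref{lem:basic}(a), there are $2-\varepsilon<p_-<p_0<p_+<p$ with
\[
 \Lambda_{a_2}(p_-)>0,\qquad \Lambda_{a_1}(p_+)<0,\qquad \Lambda_{a_3}(p_+)<0 .
\]

Set $k=\lceil\tau^{2/p_0-2}\rceil$ and $u=(\one_m,\tau\one_k)$. Because
$1<p_0<2$, we have $k\to\infty$, $k\tau\to0$ and $\sigma\sim\tau^{2/p_0}$ as
$\tau\to0$. It follows that
\[
 \sigma^{p_+/2}/\tau\to0,\qquad \sigma^{p_-/2}/\tau\to\infty .
\]
For small $\tau$, Lemma~\ref{lem:many} therefore gives
$\Lambda_{(u,a_1)}(p_+)<0$, $\Lambda_{(u,a_3)}(p_+)<0$ and $\chi_{(u,a_2)}>0$. By
Lemma~\ref{lem:basic}(b) and (c), assertions (i) and (ii) hold for
$0\le\delta<\chi_{(u,a_2)}$. Finally, for small $\tau$ all three spectra satisfy
$\kappa\tr H\le\kappa(m+\kappa+k\tau)\le2+2\varepsilon$. Since
$\overline\gamma\ge2B/\tr H$, this proves (iii).
\end{proof}

\subsection{Discussion of theoretical results}
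The example does not conflict with the scalar monotonicity found by \citet{GSZ}
and \citet{DM}, which also holds for hSGD. By Lemma~\ref{lem:basic}(d) we have
$\Delta_hf_p\ge0$ for $p\ge1$, so \eqref{eq:left} shows that $\Lambda_h(p)$ is
nondecreasing in $\kappa$. For $\delta=0$, multiplying $h$ by a constant is
equivalent, up to a time change, to multiplying $\kappa$ by it. Thus multiplying
\emph{all} entries of $(u,a_3)$ by $a_2/a_3$ preserves $\eta>2-\varepsilon$,
while multiplying only the last entry causes divergence. Neither expression in
\eqref{eq:JKR} indicates this effect, since both are nonincreasing in
$h_2,\dots,h_d$.

Informally, the $m$ steep directions in Lemma~\ref{lem:one} act together as one
geometric Brownian motion with time scale $1/\kappa$. A direction whose
curvature is below $(1-p/2)\kappa$ retains the effect of a large past loss after
the steep directions have relaxed, and feeds it back to them through the noise.
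A related effect is known in population dynamics, where exchange with a poor
habitat can raise the stochastic growth rate (cf.\ \citet{ERSS}). The two parts
of Lemma~\ref{lem:many} adapt ideas from disordered polymer models: the
fractional moment method of \citet{Toninelli} and \citet{DGLT}, and the rare
stretch argument of \citet{BG}.

The case $p=2$ of \eqref{eq:ball} is the known mean-square condition
$\gamma\tr H<2B$ (cf.\ \citet{PLPP}; see \citet{MM} for discrete SGD).
\citet{MY} describe higher moments of linearized SGD by tensor powers of the
update matrices. What Lemma~\ref{lem:criterion} adds for hSGD is a criterion
that is convex in the spectrum, from which the comparison for $p\ge4$ follows.

A weaker comparison survives below index two if the learning rate is reduced.
Let $\delta=0$, $1<p<2$ and $\eta(h')>p$. Then \eqref{eq:radial} and
\eqref{eq:left} force $\kappa(p-1)\sum_ih_i'<2$. Hence every $h\prec_wh'$ has
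tail-index above two at learning rate $(p-1)\gamma$.

\section{Conclusion}
For hSGD, flatter spectra have lighter tails at every even level, in the strong
sense of weak majorization. Below index two, a slight flattening of one
direction can destroy stationarity. The range of learning rates in which a
flatter loss is always at least as stable therefore cannot be extended beyond
the threshold $\overline\gamma$ of \citet{JKR} by any fixed factor.

Two questions are not settled here. We do not know whether
\eqref{eq:comparison} holds for real $p>2$ that are not even integers; our
theorem bounds the possible loss in tail-index by two. Also, our example varies
a small eigenvalue, so monotonicity in the largest eigenvalue alone remains open
at levels that are not even integers.

\appendix
\section{Supplementary material}

\subsection{Tail-index and Lyapunov exponents}\label{sm:basic}
\begin{proof}[Proof of Lemma~\ref{lem:basic}]
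(a) By \eqref{eq:left}, $\Lambda_h(p)$ lies between the minimum and the maximum
of $\cL\phi/\phi$ on the sphere, for every smooth positive $p$-homogeneous
$\phi$. Using $\phi=f_p|x|^{p'-p}$ at nearby parameters $(h',p')$ proves
continuity. For $t>1$, formula \eqref{eq:chain} gives
$\cL f_p^t>t\Lambda_h(p)f_p^t$, because $x\cdot\nabla f_p=pf_p>0$ implies
$\Gamma(f_p)>0$. Hence $\Lambda_h(tp)>t\Lambda_h(p)$.

(b) The generator of $Y$ is
\[
 \cA=\cL-\delta\,x\cdot\nabla-\alpha\cdot\nabla+\frac{\kappa\beta}2\Delta_h .
\]
The coefficients of \eqref{eq:Y} are Lipschitz, so all moments are bounded on
finite time intervals. Let $F$ be smooth and positive on $\R^d$ and equal to
$f_p$ outside the unit ball. Then $\cA F=(\Lambda_h(p)-p\delta+o(1))F$ as
$|x|\to\infty$.

If $\Lambda_h(p)<p\delta$, then $\cA F\le-cF+C$ for some $c,C>0$, and
$\E|Y_t|^p$ is bounded. If $\Lambda_h(p)>p\delta$, then $\cA F\ge cF-C$, so
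\[
 \E_yF(Y_t)\ge e^{ct}\big(F(y)-C/c\big).
\]
By ellipticity, $F(Y_1)>2C/c$ has positive probability from every starting
point. The Markov property and $F>0$ then give $\E|Y_t|^p\to\infty$. Applying
these two statements to exponents slightly larger than $p$, and using (a),
proves (b).

(c) By the Fredholm alternative on the sphere, there is a smooth $0$-homogeneous
$v$ with $\cL(\log|x|+v)=\chi_h$. Let $G$ be smooth on $\R^d$ and equal to
$\log|x|+v$ outside the unit ball. Then $\cA G\to\chi_h-\delta>0$ at infinity,
and the martingale part of $G(Y_t)$ has a bounded rate of quadratic variation.
For small $s>0$, the positive function $e^{-sG}$ therefore satisfies
$\cA e^{-sG}\le0$ outside a ball, and it tends to zero at infinity. By optional
stopping, $Y$ avoids this ball forever with positive probability when started
far away. An elliptic diffusion that is not recurrent is transient (cf.\
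\citet{Khas}), so $|Y_t|\to\infty$ almost surely from every starting point.
It\^o's formula and the strong law for martingales give
$G(Y_t)/t\to\chi_h-\delta$. Fatou's lemma gives $\eta=0$.

(d) The solution of \eqref{eq:xi} is linear in its starting point, so the limit
in \eqref{eq:right} is convex for $p\ge1$. It is even in each coordinate,
because $\cL$ commutes with sign changes. Hence $x_i\partial_if_p\ge0$.
\end{proof}

\subsection{One flat direction}\label{sm:one}
\begin{proof}[Proof of Lemma~\ref{lem:one}]
Put $\theta=p/2\in(\frac12,1)$ and $\omega=2\kappa^2$, so that
$\kappa(m+p-2)=2(1-\omega)$. Formula \eqref{eq:radial} gives
$\Lambda_{\one_m}(p)=-p\omega<0$. Note that $\kappa\to0$ as $m\to\infty$.
Constants in this proof depend only on $p$ and $\rho$.

For the spectrum $(\one_m,a)$, set
\[
 U=x_1^2+\dots+x_m^2,\qquad V=ax_{m+1}^2,\qquad y=V/U ,
\]
so that $q=U+V$. From \eqref{eq:chain},
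\[
 \cL U^t=tU^{t-1}\big[-2U+\kappa(m+2t-2)q\big],\qquad
 \cL V^s=sV^{s-1}\big[-2aV+\kappa a^2(2s-1)q\big].
\]
Consider the $p$-homogeneous functions $\phi_s=U^{\theta-s}V^s=U^\theta y^s$,
where $s=0$ or $\frac12<s\le1$. They are admissible for $m\ge5$. Indeed,
$|x_{m+1}|^{2s}$ is $C^1$ with locally integrable second derivative, and the
second derivatives of $U^{\theta-s}$ are $O(U^{-3/2})$ near $U=0$. The product
rule gives
\begin{equation}\label{eq:three}
\begin{split}
 U^{-\theta}\cL\phi_s={}&s(2s-1)\kappa a^2\,(y^{s-1}+y^s)
 +2\big[(s-\theta)(\omega+s\kappa)-sa\big]\,y^s\\
 &-2(s-\theta)(1-\omega-s\kappa)\,y^{s+1}.
\end{split}
\end{equation}
In particular,
\begin{align}
 U^{-\theta}\cL\phi_0&=-p\omega+p(1-\omega)y,\label{eq:s0}\\
 U^{-\theta}\cL\phi_1&=\kappa a^2
 +\big[\kappa a^2+2(1-\theta)(\omega+\kappa)-2a\big]y
 -2(1-\theta)(1-\omega-\kappa)y^2.\label{eq:s1}
\end{align}

\emph{The case $a=\kappa$.} The coefficient of $y$ in \eqref{eq:s1} is
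$-p\kappa+O(\kappa^2)$. For large $m$ it is at most $-\kappa$, and the
coefficient of $y^2$ is negative. Thus the positive function
$\phi=\phi_0+(p/\kappa)\phi_1$ satisfies
\[
 U^{-\theta}\cL\phi\le-p\omega+py+p\kappa^2-py=-p\kappa^2 .
\]
By \eqref{eq:left}, $\Lambda_{(\one_m,\kappa)}(p)<0$.

\emph{The case $a=\rho\kappa$.} Write $\Lambda=\Lambda_{(\one_m,a)}(p)$, and
suppose that $\Lambda\le0$ for arbitrarily large $m$. Define
\[
 M_t=\nu_p(U^\theta y^t)/\nu_p(U^\theta).
\]
These are the moments of $y$ under a probability measure, and they are finite
for $-\frac12<t\le2$. By \eqref{eq:left}, the mean of the right side of
\eqref{eq:three} under this measure equals $\Lambda M_s$.

From \eqref{eq:s0} we get $\Lambda=-p\omega+p(1-\omega)M_1$. As $\Lambda\le0$
and $M_1\ge0$, this implies
\[
 M_1=O(\kappa^2),\qquad|\Lambda|=O(\kappa^2).
\]
Inserting these estimates in the mean of \eqref{eq:s1} gives $M_2=O(\kappa^3)$.

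Now take $s=\theta+\rho\in(\frac12,1)$. The second term in \eqref{eq:three}
becomes $2\rho\omega y^s\ge0$, and $2(s-\theta)<1$. Since $\Lambda M_s\le0$, we
obtain
\begin{equation}\label{eq:contra}
 s(2s-1)\rho^2\kappa^3M_{s-1}\le M_{s+1}.
\end{equation}
The inequalities of Jensen and H\"older give
\[
 M_{s-1}\ge M_1^{s-1}\ge c\,\kappa^{2s-2},\qquad
 M_{s+1}\le M_1^{1-s}M_2^{s}\le C\kappa^{2+s}.
\]
So \eqref{eq:contra} implies $\kappa^{1+2s}=O(\kappa^{2+s})$. This is false as
$\kappa\to0$, because $s<1$. Hence $\Lambda>0$ for all large $m$.
\end{proof}

\subsection{Many flat directions}\label{sm:many}
\begin{proof}[Proof of Lemma~\ref{lem:many}]
Put $\theta=p/2$ and use coordinates $(x,z)\in\R^d\times\R^k$. The symbols
$\cL_0$, $\Gamma_0$, $q_0$ and $f=f_p$ refer to $h$, while $\cL$, $\Gamma$, $q$
and $\nu$ refer to $\tilde h$. Positive constants $c,C$ depend only on $h$,
$\kappa$ and $p$, and may change from line to line. With $R=\tau|z|^2$ we have
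\begin{equation}\label{eq:R}
 q=q_0+R,\qquad\cL R=-2\tau R+\kappa\sigma q,\qquad\Gamma(R)=4\kappa\tau^2qR .
\end{equation}
For a function $g$ of $x$ alone, $\cL g=\cL_0g+\frac\kappa2R\Delta_hg$. In
particular, $\cL q_0\le Cq$.

(a) Let $g=f^{1/\theta}$. This function is $2$-homogeneous and comparable to
$q_0$. It has bounded second derivatives, and $\Gamma_0(g)\le Cg^2$. By
\eqref{eq:chain},
\[
 \cL_0g-\frac{1-\theta}2\,\frac{\Gamma_0(g)}g=\frac{\Lambda_h(p)}\theta\,g .
\]
Furthermore, $\cL g\le\cL_0g+CR$, $\cL R\le C\sigma(g+R)$, and
\[
 \frac{\Gamma(g+R)}{g+R}\ge\frac{\Gamma_0(g)}{g+R}\ge\frac{\Gamma_0(g)}g-CR .
\]
Since $\Lambda_h(p)<0$ and $\sigma\to0$, the admissible function
$\phi=(g+R)^\theta$ satisfies, for small $\tau$,
\begin{equation}\label{eq:a1}
 \cL\phi\le(g+R)^{\theta-1}\big[-c(g+R)+CR\big]\le-c\phi+CR^\theta .
\end{equation}

Next let $S=R+\sigma q_0$. As $\sigma/\tau=k\tau\to0$, \eqref{eq:R} gives
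$\cL S\le-\tau S+C\sigma q_0$ for small $\tau$. Using \eqref{eq:chain},
$\theta<1$ and $S\ge\max\{R,\sigma q_0\}$, we get
\begin{equation}\label{eq:a2}
 \cL S^\theta\le\theta S^{\theta-1}\cL S
 \le-\theta\tau R^\theta+C\sigma^\theta\phi .
\end{equation}
If $\Lambda_{\tilde h}(p)\ge0$, then the left sides of \eqref{eq:a1} and
\eqref{eq:a2} have nonnegative $\nu_p$-integrals, and hence
\[
 \nu_p(\phi)\le C\nu_p(R^\theta)\le C\,\frac{\sigma^\theta}\tau\,\nu_p(\phi).
\]
This is impossible for small $\tau$.

(b) Let $w=q/R\ge1$. From \eqref{eq:R},
\begin{equation}\label{eq:b0}
 \cL\log R=-2\tau+\kappa(\sigma-2\tau^2)w,\qquad
 \cL R^{-t}=tR^{-t}\big[2\tau-\kappa\big(\sigma-2(t+1)\tau^2\big)w\big].
\end{equation}
We apply \eqref{eq:left} at degree zero, where the eigenvalue is zero, to
\[
 \log R-\log(|x|^2+|z|^2),\qquad w,\qquad fR^{-\theta}.
\]
These functions are admissible. On the sphere, their second derivatives are
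$O(|z|^{-4})$ near $z=0$ and $O(|x|^{p-2})$ near $x=0$, while $k\ge8$ and
$d\ge3$. The condition $k\ge8$ also gives $\sigma-4\tau^2\ge\sigma/2$.

The first function yields
\begin{equation}\label{eq:b1}
 2\chi_{\tilde h}=\nu_0(\cL\log R)\ge-2\tau+\frac{\kappa\sigma}2\,\nu_0(w).
\end{equation}
For the second, write $w=1+q_0R^{-1}$. The product rule and \eqref{eq:b0} give
\[
 \cL w\le Cw+(w-1)\Big(2\tau-\frac{\kappa\sigma}2w\Big)
 \le Cw-\frac{\kappa\sigma}2w^2 ,
\]
and therefore
\begin{equation}\label{eq:b2}
 \sigma\nu_0(w^2)\le C\nu_0(w).
\end{equation}
For the third, Lemma~\ref{lem:basic}(d) shows that
\[
 \frac\kappa2q_0\Delta_hf=\Lambda_h(p)f+\sum_ih_ix_i\partial_if\ge\Lambda_h(p)f .
\]
As $\Lambda_h(p)>0$ and $f$ is comparable to $q_0^\theta$, it follows that
\[
 \cL f\ge\Lambda_h(p)f\,\frac q{q_0}\ge c\,q_0^{\theta-1}q
 \ge c\,q^\theta\ge cR^\theta .
\]
Together with \eqref{eq:b0}, this gives
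$\cL(fR^{-\theta})\ge c-C\sigma w^{1+\theta}$. We integrate, and use H\"older's
inequality and \eqref{eq:b2}, to find
\[
 c\le\sigma\nu_0(w^{1+\theta})
 \le\sigma\,\nu_0(w)^{1-\theta}\nu_0(w^2)^\theta
 \le C\sigma^{1-\theta}\nu_0(w).
\]
Thus $\sigma\nu_0(w)\ge c\sigma^\theta$. By \eqref{eq:b1},
$\chi_{\tilde h}\ge c\sigma^\theta-\tau$, which is positive for small $\tau$.
\end{proof}

\end{document}
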